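# Computational Limits on Ranking the Survival of an Adjustment Set under Corrupted Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjustment set read off a causal graph depends on the edge orientations that an expert supplied. Ahn et al. (2026) summarise this dependence by a breakdown radius. They evaluate it by how well it ranks *survival*, the probability that the set stays valid after a random consistent corruption of the knowledge. We ask how much better any polynomial-time diagnostic can do. When the claims cover every undirected edge and are flipped at random, we compute survival exactly in polynomial time. At any fixed partial coverage and any fixed flip rate in $(0,1/2)$, it is NP-hard to tell survival near 0 from survival near 1, even for Meek-closed claims. If one-way functions exist, there is an efficiently generated benchmark on which the rank correlation of every polynomial-time diagnostic tends to zero. Errors that move variables independently to random tiers behave differently. If tiers are checked only on undirected edges, survival can be estimated in polynomial time exactly when independent sets in bipartite graphs can be approximately counted. Checking compelled edges too makes the problem NP-hard.

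## 1 Introduction

Observational data determine a causal graph only up to a completed partially directed acyclic graph (CPDAG). An analyst orients some of its undirected edges, closes these claims under the rules of Meek (1995), and commits to an adjustment set $Z$. The data cannot refute a consistent claim, so the analyst needs some other indication of how fragile $Z$ is.

Ahn et al. (2026) propose the breakdown radius $r_{\rm val}$, the least number of closure orientations that a DAG must contradict for $Z$ to fail in it. They test the radius by corrupting the knowledge at random, discarding inconsistent draws, and recording how often $Z$ survives. Kendall's $\tau_b$ between radius and survival ranges from about 0 to about 0.8, depending on the type of corruption and on the *coverage*, the fraction of undirected edges that carry a claim.

A low correlation might be a weakness of the radius, or it might be unavoidable. Simulation does not decide this in general, because consistent draws can be exponentially rare. We decide it, in the worst case over instances, for each of their three regimes.

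**Table 1:** Correlations reported for the radius on the main synthetic sweep, and the complexity of survival.

| corruption | reported $\tau_b$ | complexity of survival |
|---|---|---|
| flips, full coverage | 0.28 to 0.47 | exact in polynomial time |
| flips, half coverage | −0.03 to 0.61 | NP-hard to estimate at rates below 1/2 |
| three or four tiers | 0.75 to 0.81 | equivalent to approximating #BIS; NP-hard if compelled edges are checked |

**Contributions.**

- At partial coverage we prove that survival at flip rates below 1/2, and its average over the usual grid of rates, are NP-hard to estimate. Assuming one-way functions, no efficient diagnostic keeps a positive rank correlation on all efficiently generated benchmarks (Section 5).
- We give every consistent set of claims a unique, locally recognisable root clique. This yields exact survival at full coverage. At any coverage it yields a sampler that is exponential only in the clique size (Section 6).
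- We classify tiered corruption for every fixed number of tiers and every fixed rate in $(0,1)$ (Section 7).

## 2 Related work

**Robustness to background knowledge.** Survival and the ranking protocol are due to Ahn et al. (2026), the closest predecessor of this work. Their algorithms concern the radius, and they estimate survival by rejection sampling. We know of no earlier complexity result for survival. Bang & Didelez (2023) study tiered knowledge that is assumed correct.

**Counting in equivalence classes.** The Clique-Picking algorithm of Wienöbst et al. (2023) counts and samples Markov equivalent DAGs in polynomial time. They also show that exact counting under fixed background knowledge is #P-hard, and Sharma (2023) gives a parameterised algorithm for that problem. Survival is a weighted count of consistent *sets of claims*, each counted once however many DAGs extend it. Our Proposition 2 extends the root cliques and forbidden prefixes of Clique-Picking from DAGs to such sets. Cardinal et al. (2019) use downsets of posets to optimise over convex sets of chordal graphs, an optimisation counterpart of our two-tier problem.

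**Approximate counting.** Counting acyclic orientations exactly is #P-hard (Linial, 1986), which does not preclude estimating a probability. Our flip reduction builds on Karp's (1972) reduction from vertex cover to feedback arc set and on weight amplification as in Jerrum et al. (1986). The additional task is to realise these with consistent, closed claims that share one flip rate. The problem #BIS, counting independent sets in a bipartite graph, was singled out by Dyer et al. (2004). It is not known to have a fully polynomial randomised approximation scheme (FPRAS), nor to be NP-hard to approximate.

## 3 Preliminaries

Let $\widehat{\mathcal C}$ be a CPDAG on $n$ variables. Its undirected components are chordal, and $\omega$ denotes their largest clique size. The DAGs of its class $[\widehat{\mathcal C}]$ arise by giving each component, independently, an *acyclic moral orientation* (AMO), one with no directed cycle and no v-structure (Andersson et al., 1997).

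**Claims.** A set $\mathcal K$ of orientations of undirected edges is *consistent* if some DAG of the class contains it. The state $G_0=\mathrm{Meek}(\widehat{\mathcal C},\mathcal K)$ represents exactly those DAGs. We call $\mathcal K$ *closed* if they share no further orientation of an undirected edge.

**Adjustment.** A set $Z$ is valid for $(X,Y)$ in a DAG when the adjustment formula gives the interventional law for every compatible density. Equivalently, $Z$ satisfies the adjustment criterion (Perković et al., 2018). It is valid in a state when it is valid in all of the state's DAGs, which can be tested in polynomial time (Perković et al., 2017). The optimal set is that of Henckel et al. (2022).

**Standing assumptions.** In every instance $\mathcal K$ is consistent and $Z$ is valid in $G_0$. Rates and coverages are rational. To *estimate* a probability means to return it within $\pm\varepsilon$ with probability at least $3/4$. Polynomial time then means polynomial in $n$ and $1/\varepsilon$.

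## 4 Survival under flipped and tiered knowledge

**Definition 1 (Flips).** Reverse each claim independently with probability $p$. The survival $S(p)$ is the probability that $Z$ is valid in the resulting state, given that the corrupted claims are consistent. The AUC is the mean of $S(0.1),\dots,S(1.0)$, with an undefined value replaced by the nearest defined one.

With $q=p/(1-p)$, a consistent draw that reverses $i$ claims has weight $q^i$.

**Definition 2 (Tiers).** A tiering $\ell$ assigns each variable to one of $t\ge2$ tiers. It claims $u\to v$ on every undirected edge with $\ell(u)<\ell(v)$. Starting from the analyst's tiering, move each variable independently with probability $p$ to a uniformly chosen other tier. Survival is conditioned on one of two checks, which the analyst's tiering must also pass:

- the *undirected check* requires the claims to be consistent;
- the *full check* also requires $\ell(u)\le\ell(v)$ for every compelled edge $u\to v$.

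The undirected check matches the convention of Ahn et al. that knowledge concerns undirected edges. The full check asks that the tiers be a possible causal ordering.

All our constructions attach their query in the same way.

**Lemma 1 (Query gadget).** *Let $\mathcal T$ be a set of neighbours of $X$. Add vertices $W,Y$ and edges into $Y$ from $W$, $X$ and all of $\mathcal T$. The new class consists of the old DAGs with these edges added. In each of them, $Z=\mathcal T\cup\{W\}$ is valid if and only if $T\to X$ for all $T\in\mathcal T$, and it is then optimal.*

**An example.** Take the path $X_1-s-T-X_2$, attach 100 leaves to $X_2$, and claim every edge away from $s$. Attach one query requiring $s\to X_1$ and one requiring $T\to X_2$. Their radii are 1 and 2. A consistent draw picks a new source $v$ with weight $q^{\mathrm{dist}(s,v)}$, so the queries fail with weights $q$ and $q^2+100q^3$. The query with the larger radius survives less often at every $p\in[0.1,1)$.

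*Remark 1 (Fixed numbers of flips).* Ahn et al. also index corruption by the number of reversed claims. Theorems 1, 2 and 3(a) remain true when a uniformly random set of exactly $\lfloor p|\mathcal K|\rfloor$ claims is reversed.

## 5 At partial coverage, survival is hard to rank

An instance $(\Gamma,k)$ of Independent Set, with $k\ge1$, is *positive* if the independence number $\alpha(\Gamma)$ is at least $k$. Survival can count positive instances. The proofs are in Appendix A.

**Proposition 1 (Encoding).** *Fix a finite set $P\subset(0,1/2)$ of rates. Given $\delta>0$ and a list of Independent Set instances, of which an unknown number $j$ are positive, one can construct a flip instance with*
$$\Big|S(p)-\frac{j}{j+1}\Big|\le\delta\quad(p\in P),\qquad S(p)\le\delta\quad(p\ge 1/2).$$
*The time is polynomial in the input size and $1/\delta$. The claims are closed, $Z$ is optimal and $r_{\rm val}=1$.*

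**Theorem 1 (Hardness at partial coverage).** *Fix a coverage in $(0,1)$, a rate $p\in(0,1/2)$ and $\varepsilon\in(0,1/5)$. Under flips, it is NP-hard to distinguish $S(p)\le\varepsilon$ from $S(p)\ge1-\varepsilon$. It is also NP-hard to distinguish $\mathrm{AUC}\le\varepsilon$ from $\mathrm{AUC}\ge2/5-\varepsilon$. Both statements hold for closed claims, optimal $Z$ and $r_{\rm val}=1$.*

A diagnostic could fail on rare instances and still correlate well with survival. A standard cryptographic assumption rules out a general guarantee of this kind as well. By a *diagnostic* we mean a randomised polynomial-time algorithm that reads a CPDAG, claims and queries, and scores each query. We set $\tau_b=0$ when it is undefined.

**Theorem 2 (Vanishing rank correlation).** *Assume that one-way functions exist, and fix a coverage in $(0,1)$. There is a randomised generator that, in time polynomial in $m$, outputs one knowledge state and $m$ queries with the following property. For every diagnostic, Kendall's $\tau_b$ between its scores and the flip AUCs tends to zero in probability as $m\to\infty$.*

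## 6 Exact computation by root decomposition

Let $H$ be an undirected component, and write $N(B)$ for the neighbours of a set $B$ that lie in $H\setminus B$. A *block* is $H$ itself or a component of $H-Q$ for a maximal clique $Q$. A chordal graph has at most $n$ maximal cliques, so there are $O(n^2)$ blocks.

A *candidate* for a block $B$ is a maximal clique $Q$ that contains $N(B)$ and meets $B$. Put $U=Q\cap B$. The components of $B\setminus U$ are the *children* of $(B,Q)$. They are components of $H-Q$, hence smaller blocks.

Let $\mathcal K'$ orient some of the edges touching $B$. It is *admissible* for $B$ if some AMO of $H[B\cup N(B)]$ contains it and directs all edges between $N(B)$ and $B$ into $B$. It *starts at* a candidate $Q$ if:

1. its edges between $N(B)$ and $U$ point into $U$;
2. it is acyclic on $U$;
3. for each child, its edges touching that child are admissible for the child.

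**Proposition 2 (Canonical root).** *For each block $B$ and candidate $Q$, one can compute in polynomial time a chain $\mathcal R(B,Q)$ of nonempty proper subsets of $U$ with the following property. A set $\mathcal K'$ is admissible if and only if it starts at some candidate. In that case exactly one of the candidates at which it starts is* canonical: *every $R\in\mathcal R(B,Q)$ receives an edge of $\mathcal K'$ from $U\setminus R$.*

The test for being canonical reads only the claims inside $U$. The children can therefore be counted or sampled independently.

**Theorem 3 (Algorithms for flips).** *(a) At full coverage, $S(p)$ can be computed exactly, as a rational function of $p$, in deterministic polynomial time. (b) At any coverage and any fixed $p\in(0,1)$, consistent draws can be sampled exactly in expected time $3^\omega\,\mathrm{poly}(n)$.*

By (a), the AUC is itself a diagnostic at full coverage, so perfect ranking is attainable there. By (b), survival can be estimated in polynomial time whenever $\omega=O(\log n)$. The proofs are in Appendices B and C.

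## 7 From flips to tiers

**Theorem 4 (Undirected check).** *Fix $t\ge2$ and $p\in(0,1)$. Under the undirected check, tiered survival can be estimated in polynomial time if and only if #BIS has an FPRAS. Unconditionally, it can be estimated in time $t^\omega\,\mathrm{poly}(n,1/\varepsilon)$.*

Once a root is fixed, each child interacts with it only through the highest tier among the child's neighbours. Interactions of this form are counted by downsets of a poset. Compelled edges link components whose roots are chosen separately, and this is enough for NP-hardness.

**Theorem 5 (Full check).** *Fix $t\ge2$, $p\in(0,1)$ and $\varepsilon\in(0,1/2)$. Under the full check, it is NP-hard to distinguish tiered survival at most $\varepsilon$ from tiered survival at least $1-\varepsilon$, even for optimal $Z$.*

The proofs are in Appendix D.

## 8 Limitations and conclusion

**Limitations.** *Worst case.* The lower bounds are asymptotic and do not contradict correlations measured on small networks. The hard flip instances contain large cliques with sparse claims, and their overall coverage is set by padding. *Rates.* At partial coverage we do not classify an individual flip rate in $[1/2,1)$. *Relocation.* Independent uniform relocation is our formalisation of tiered errors, and we do not treat dependent relocations.

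**Conclusion.** How far the radius can be improved as a predictor of survival depends on the form of the knowledge. Under flips of a complete orientation, survival itself can be reported. If the expert may decline edges and one-way functions exist, no efficient diagnostic guarantees a positive rank correlation. For tiers checked on undirected edges, efficient estimation is equivalent to approximating #BIS.

## A Lower bounds for flips

### A.1 The query gadget

*Proof of Lemma 1.* Since $W$ is adjacent only to $Y$, every new edge lies in a v-structure. So $Y$ is a sink throughout the class and places no constraint on the old edges.

If $X\to T$ for some $T\in\mathcal T$, then $Z$ contains a mediator and is invalid. Otherwise $X\to Y$ is the only causal path. Every other path reaches $Y$ through a non-collider in $Z$, so $Z$ is valid. It equals $\mathrm{pa}(Y)\setminus\{X\}$, the optimal set. ∎

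### A.2 The encoding

*Proof of Proposition 1.* Apart from the query gadget, the CPDAG is one undirected clique. Consistency is therefore acyclicity, and closure is transitive closure. Each vertex will be *early* or *late*, and every claim will point from an early vertex to a late one. Such claims are consistent and closed.

**Rigid edges.** A *rigid edge* from $a$ to $b$ consists of the direct claim $a\to b$ and $M'$ zigzags $a\to x\leftarrow y\to b$. Each zigzag has its own late vertex $x$ and early vertex $y$. The claims outside zigzags form the *backbone*.

A draw is acyclic exactly when the backbone is acyclic and no zigzag is a directed path opposing its direct edge. Indeed, a cycle entering a zigzag traverses all of it, and a zigzag parallel to its direct edge can be replaced by that edge.

The orientations of a zigzag have total weight $(1+q)^3$. The path from $b$ to $a$ has weight $q^2$, and the path from $a$ to $b$ has weight $q$. After summing out the zigzags, reversing a rigid edge therefore has relative weight
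$$q\kappa^{M'},\qquad \kappa=\frac{(1+q)^3-q}{(1+q)^3-q^2}.\tag{1}$$
We have $\kappa<1$ for $q<1$ and $\kappa\ge1$ for $q\ge1$.

**Independent sets.** Let $\Gamma$ be a graph with positive integer weights $L_v$. For each $v$ create a late vertex $\hat v$ and early vertices $v^1,\dots,v^{L_v}$. Add the ordinary claims $v^i\to\hat v$, and a rigid edge from each $v^i$ to $\hat u$ for each neighbour $u$ of $v$.

Suppose that no rigid edge is reversed. Let $I$ be the set of $v$ for which some ordinary claim $v^i\to\hat v$ is reversed. Adjacent $u,v\in I$ give a cycle $\hat v\to v^i\to\hat u\to u^{i'}\to\hat v$. Conversely, a cycle can leave $\hat v$ only along a reversed ordinary claim. It must then follow a rigid edge to some $\hat u$ with $u$ adjacent to $v$, and it can continue only if $u\in I$.

Thus the backbone is acyclic exactly when $I$ is independent. The weight of $I$ is
$$\prod_{v\in I}\big((1+q)^{L_v}-1\big).\tag{2}$$

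**The graph.** Given $(\Gamma_1,k_1),\dots,(\Gamma_m,k_m)$, let $\Gamma$ consist of:

- the graphs $\Gamma_i$, with weight $4M$ on each vertex;
- for each $i$, a vertex $c_i$ of weight $(4k_i-2)M$, adjacent to all of $\Gamma_i$;
- a clique $u_0,\dots,u_m$ with weights $M$, where $u_i$ is also adjacent to $c_i$ for $i\ge1$.

Put $X=\hat u_0$. Add $M$ early vertices, the *guards*, each with one rigid edge to $X$. Apply Lemma 1 with $\mathcal T$ consisting of the guards and $u_0^1,\dots,u_0^M$.

Every edge between $\mathcal T$ and $X$ is claimed, so $Z$ survives exactly when none of them is reversed. Retracting one of them leaves closed claims under which $Z$ fails, so $r_{\rm val}=1$.

**Rates in $P$.** Let $\Gamma$ have $h$ vertices and the backbone have $e$ edges. The uncorrupted backbone has relative weight 1. By (1), the probability that some rigid edge is reversed is at most $2^e\kappa^{M'}$. Condition on there being none.

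Take $M$ large enough that each factor in (2) is at least $(1+q)^{L_v}/2$. Let $L^*$ be the sum over $i$ of the largest $L$-weight of an independent set in $\Gamma_i+c_i$. Some $I$ has weight (2) at least $2^{-h}(1+q)^{L^*}$.

An $I$ that is suboptimal in some $\Gamma_i+c_i$ loses at least $2M$ there and gains at most $M$ from the clique. Such sets therefore have total probability at most $4^h(1+q)^{-M}$.

For every other $I$, we have $c_i\notin I$ exactly when instance $i$ is positive. Then $j+1$ vertices of the clique are available, including $u_0$. With $\lambda=(1+q)^M-1$, the conditional probability that $u_0\in I$ is $\lambda/(1+(j+1)\lambda)$. This is within $1/\lambda$ of $1/(j+1)$, and $Z$ survives exactly when $u_0\notin I$.

Choosing $M=O(h+\log(1/\delta))$ and then $M'=O(e+\log(1/\delta))$ makes the total error at most $\delta$ for all $p\in P$.

**Rates at least 1/2.** The guard edges are pendant in the backbone, so their directions are independent. By (1), each is reversed with probability at least $1/2$. Hence $S(p)\le2^{-M}\le\delta$. At $p=1$ the draw is acyclic and $S(1)=0$. ∎

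### A.3 Hardness and rank correlation

**Padding.** Isolated undirected edges are consistent in either direction and do not change $S(p)$. Adding claimed and unclaimed ones gives any fixed coverage in $(0,1)$, with any sufficiently large polynomial number of claims.

Padding also gives Remark 1 for the lower bounds. Suppose there are $a$ original claims and $b$ claims in all, and exactly $d=\lfloor pb\rfloor$ are reversed. For fixed $p\in(0,1)$ and $b\gg a^2$, a given pattern with $i$ original claims reversed has probability
$$\frac{(d)_i\,(b-d)_{a-i}}{(b)_a}=p^i(1-p)^{a-i}\big(1+O(a^2/b)\big),$$
where $(x)_i$ is the falling factorial. The error is multiplicative and uniform over patterns, so it persists after conditioning on consistency. At $p=1$ the two models coincide.

*Proof of Theorem 1.* Apply Proposition 1 to $\lceil2/\varepsilon\rceil$ copies of one instance, with $P=\{p,0.1,0.2,0.3,0.4\}$ and $\delta=\varepsilon/4$, and pad. Then $j/(j+1)$ is either 0 or at least $1-\varepsilon/2$, and
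$$\Big|\mathrm{AUC}-\frac25\cdot\frac{j}{j+1}\Big|\le\delta.\tag{3}$$
Both gaps follow. ∎

*Proof of Theorem 2.* One-way functions yield a pseudorandom generator $\{0,1\}^m\to\{0,1\}^{2m}$ (Håstad et al., 1999). Membership in its range is in NP, so it reduces to Independent Set.

For each $i\le m$, draw $j_i$ uniformly from $\{0,\dots,m\}$. Draw $j_i$ pseudorandom strings and $m-j_i$ uniform ones. Reduce the strings and apply Proposition 1 with $P=\{0.1,\dots,0.4\}$ and $\delta=1/(10(m+1)^2)$. Output the padded disjoint union of the $m$ instances. It is a function of the strings alone, and each query keeps its own survival.

With probability at least $1-m^22^{-m}$, no uniform string lies in the generator's range. By (3), $j_i<j_{i'}$ then implies $\mathrm{AUC}_i<\mathrm{AUC}_{i'}$.

For a diagnostic with scores $s_i$, put
$$\Delta=\binom m2^{-1}\sum_{i<i'}\operatorname{sgn}(s_i-s_{i'})\operatorname{sgn}(j_i-j_{i'}).$$
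If all strings were uniform, the scores would be independent of the $j_i$. Given the scores, each term would have mean zero, and terms on disjoint pairs would be independent. Hence $\mathbb E\Delta^2=O(1/m)$.

A distinguisher can choose the $j_i$, place its challenge strings in the pseudorandom positions, and compute $\Delta$ in polynomial time. Polynomially many generator outputs are jointly indistinguishable from uniform strings, so $\Delta\to0$ in probability on the actual benchmark too.

The expected fraction of pairs with $j_i=j_{i'}$ is $1/(m+1)$. Thus, in probability, the numerator $\nu$ of $\tau_b$ is $o(m^2)$, and the number $n_a$ of pairs untied in AUC is $(1-o(1))\binom m2$. If $n_s$ pairs are untied in score, then $|\nu|\le n_s$. Therefore $\tau_b^2=\nu^2/(n_sn_a)\le|\nu|/n_a\to0$. ∎

## B The canonical root

Call a vertex set *ancestral* if no edge enters it. We use three elementary facts about an AMO of a connected graph.

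**(F1)** An induced path whose first edge points forward is directed throughout, since there are no v-structures. Hence the source is unique and reaches every vertex.

**(F2)** If $A$ is connected and all edges between $N(A)$ and $A$ point into $A$, then the source of $A$ has parent set $N(A)$. Indeed, $s\to v\leftarrow v'$ with $s\in N(A)$ and $v,v'\in A$ forces $s\to v'$. Repeat this back to the source.

**(F3)** Some maximal clique is ancestral. Take a largest ancestral clique $Q$. If an outside vertex were adjacent to all of $Q$, then by (F2) the source of its component outside $Q$ could be added to $Q$.

*Proof of Proposition 2.* Work in $J=H[B\cup N(B)]$. Call an AMO *good* if it witnesses the admissibility of $\mathcal K'$. Call a maximal clique of $J$ a *root* if it is ancestral in a good AMO.

**Roots are the starting candidates.** By (F2), $N(B)$ is not a maximal clique of $J$, so a root meets $B$. Being ancestral, it contains the source of $B$ and hence $N(B)$. It is maximal in $H$ because all neighbours of $B$ lie in $J$. So a root is a candidate, and restricting the good AMO shows that $\mathcal K'$ starts at it.

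Conversely, let $\mathcal K'$ start at $Q$. Order $Q$ with $N(B)$ first and $U$ in an order extending $\mathcal K'$. Orient the edges touching each child by that child's witness. The result is acyclic and every parent set is a clique, so $Q$ is a root. With (F3), this proves the first assertion.

**The chain.** Number the vertices arbitrarily. For a child $A$ with $N(A)\ne Q$, let $A^\circ$ be the component of $J-N(A)$ containing $Q\setminus N(A)$. It is disjoint from $A$. Call such a child *preferred* if $\min A<\min A^\circ$. When $Q$ is a root, every child has $N(A)\ne Q$, by (F2) and the maximality of $Q$. Define
$$\mathcal R(B,Q)=\{N(A)\cap U:\ A\text{ preferred},\ N(B)\subseteq N(A)\}.$$
These sets are proper subsets of $U$, and they are nonempty because $B$ is connected.

If children $A_1,A_2$ have incomparable neighbourhoods, then $A_2\subseteq A_1^\circ$ and $A_1\subseteq A_2^\circ$. They cannot both be preferred, so $\mathcal R(B,Q)$ is a chain.

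Call a child $A$ *open* if $N(B)\subseteq N(A)$ and no edge of $\mathcal K'$ points from $U\setminus N(A)$ to $U\cap N(A)$. A root is canonical exactly when no preferred child is open.

**Existence.** Let $\sigma_Q(v)$ be the size of the component of $J-Q$ containing $v$, with $\sigma_Q(v)=0$ for $v\in Q$. Choose a root $Q$ whose vector $\sigma_Q$ is lexicographically least, and suppose a preferred child $A$ is open.

In a good AMO with $Q$ ancestral, we may reorder $Q$ to begin with $N(B)$ followed by $U\cap N(A)$. Then $A\cup N(A)$ is ancestral. By (F3), the graph it induces has an ancestral maximal clique $Q'$. As above, $Q'$ meets $A$, contains $N(A)$ and is maximal in $J$. So $Q'$ is a root.

For $v\in A$ we have $\sigma_{Q'}(v)<|A|=\sigma_Q(v)$. Outside $A\cup A^\circ$ the two vectors agree, because both cliques contain $N(A)$ and avoid the other components of $J-N(A)$. Since $\min A<\min A^\circ$, the vector $\sigma_{Q'}$ is smaller, a contradiction.

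**Uniqueness.** Let $Q_1\ne Q_2$ be roots. Let $A_1$ be the child of $Q_1$ containing $Q_2\setminus Q_1$, and define $A_2$ symmetrically. Note that $Q_2\subseteq A_1\cup N(A_1)$.

Take a good AMO with $Q_2$ ancestral, and let $s\in N(A_1)$ and $x\in Q_1\setminus N(A_1)$. We claim that $s\to x$. If $s\in Q_2$, this holds because $x\notin Q_2$. Otherwise take a shortest path from $Q_2\setminus Q_1$ to $s$ inside $A_1\cup\{s\}$, and append $x$. The path is induced because $x$ has no neighbour in $A_1$. Its first edge leaves $Q_2$, so (F1) gives $s\to x$.

Since $N(A_1)$ meets $U$, no such $x$ lies in $N(B)$. Hence $A_1$ is open at $Q_1$, and symmetrically $A_2$ is open at $Q_2$.

The set $A_1^\circ$ is connected, avoids $Q_2$ and meets $Q_1$. So $A_1^\circ\subseteq A_2$, and likewise $A_2^\circ\subseteq A_1$. If both roots were canonical, neither child would be preferred, and
$$\min A_1^\circ<\min A_1\le\min A_2^\circ<\min A_2\le\min A_1^\circ,$$
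which is impossible. ∎

## C Algorithms for flips

Give each direction of each claimed edge a weight, initially 1 for the claimed direction and $q$ for its reverse. We use three quantities:

- $w(R,R')$ is the weight of directing all claimed edges between $R$ and $R'$ into $R'$;
- $a(U)$ is the total weight of acyclic orientations of the claimed edges inside $U$;
- $f(B)$ is the total weight of admissible orientations of the claimed edges touching $B$.

Proposition 2 gives
$$f(B)=\sum_Q w(N(B),U)\,\varphi_Q(U)\prod_{A\text{ child}}f(A).\tag{4}$$
Here, for $R\in\mathcal R(B,Q)\cup\{U\}$, the value $\varphi_Q(R)$ is the weight of those acyclic orientations on $R$ in which no smaller member of the chain is ancestral. Classifying the other orientations by their smallest ancestral member gives
$$\varphi_Q(R)=a(R)-\sum_{R'\in\mathcal R(B,Q),\ R'\subsetneq R}\varphi_Q(R')\,w(R',R\setminus R')\,a(R\setminus R').\tag{5}$$
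The total weight of consistent draws is $\prod_H f(H)$. It is therefore computable from polynomially many values of $a$ on cliques.

*Proof of Theorem 3(b).* Inclusion–exclusion over sources gives $a(\emptyset)=1$ and
$$a(U)=\sum_I(-1)^{|I|+1}\,w(I,U\setminus I)\,a(U\setminus I),$$
where $I$ ranges over the nonempty subsets of $U$ that contain no claimed edge. All values inside one maximal clique cost $3^\omega\,\mathrm{poly}(n)$. Setting a direction's weight to zero conditions on the opposite direction. We can thus sample the claims one at a time from their exact conditional laws. ∎

*Proof of Theorem 3(a).* We use Theorem 3 of Guo & Perković (2021). Their algorithm repeatedly branches on an undirected edge at $X$, chosen in polynomial time, and its leaves partition $[\widehat{\mathcal C}]$. Within a leaf, the interventional law of $Y$ is a single functional of the observational density. Any two leaves disagree on some compatible density.

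At full coverage $G_0$ is a DAG, and the adjustment formula for $Z$ equals the functional of its leaf. So $Z$ is valid exactly on that leaf. Following its branch yields a set $\mathcal K^*\subseteq\mathcal K$ of edges at $X$ such that $Z$ is valid in a DAG if and only if the DAG contains $\mathcal K^*$.

Consistent draws are DAGs, so $S(p)$ is a ratio of two values of $\prod_Hf(H)$. In the numerator, reversing an edge of $\mathcal K^*$ has weight zero.

It remains to compute $a(U)$ for these two weightings. We use repeated insertion with a tracked position (Doignon et al., 2004; Kenig et al., 2018). The claims order $U$ linearly. Insert its vertices into a list in that order, so that placing the $i$th vertex at position $k\le i$ contributes $q^{i-k}$.

If $X\in U$, the numerator needs one stored position. Before $X$ arrives, store the position of the rightmost vertex that $\mathcal K^*$ requires to precede $X$. Insert $X$ only to the right of it. Afterwards store the position of $X$, and insert vertices required to follow $X$ only to its right. This dynamic program has $O(n^2)$ states.

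All quantities are polynomials in $q$ of degree at most $n^2$, with coefficients of polynomial bit length. Survival with exactly $d$ reversals is the ratio of the two coefficients of $q^d$, which gives the rest of Remark 1. ∎

## D Proofs for tiers

Put $\rho=p/(t-1)$ and $\gamma=\min(\rho,1-p)$. A variable $v$ lands in tier $i$ with probability $\mu_v(i)\ge\gamma$. For $1\le j\le t$, define
$$E_j=1-(t-j)\rho,\qquad F_j=1-(j-1)\rho.$$
A variable starting in tier 1 lands at or below $j$ with probability $E_j$. One starting in tier $t$ lands at or above $j$ with probability $F_j$.

The claims of a tiering are consistent exactly when each undirected component has an AMO along whose edges the tiers never decrease.

### D.1 Theorem 4: from #BIS to survival

**Weighted downsets.** An FPRAS for #BIS gives an FPRAS for counting the downsets of a poset (Dyer et al., 2004). By self-reducibility it also gives an approximate sampler (Jerrum et al., 1986).

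Both extend to positive rational weights in binary. After clearing denominators, suppose an element has weight $w_1$ when present and $w_0$ when absent. Attach above it a poset with $w_1$ downsets, and below it one with $w_0$ downsets. These posets need only logarithmic size, since adding an isolated element doubles the count and adding a top element increases it by one.

**The recursion.** Let $g_B(j)$ be the probability that all tiers in $B$ are at least $j$ and the claims inside $B$ are admissible. It is non-increasing in $j$. It is positive, because every clique of a chordal graph is ancestral in some AMO and all of $B$ may land in tier $t$.

Apply Proposition 2 to the claims inside $B$. Those touching a child $A$ are admissible exactly when the claims inside $A$ are admissible and $\min\ell(A)\ge\max\ell(N(A)\cap U)$. Necessity follows from (F1) and (F2). For sufficiency, the inequality makes every claim between $U$ and $A$ point into $A$.

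For $\xi\in\{j,\dots,t\}^U$, set
$$\pi(Q,\xi)=\prod_{v\in U}\mu_v(\xi_v)\prod_{A\text{ child}}g_A\big(\max\xi(N(A)\cap U)\big).\tag{6}$$
This is the probability that $\ell|_U=\xi$ and the claims start at $Q$. Hence $\sum_\xi\pi(Q,\xi)\le g_B(j)$ for each $Q$.

Whether $Q$ is canonical depends only on $\xi$, and the canonical pairs $(Q,\xi)$ have total weight exactly $g_B(j)$. They therefore carry at least $1/n$ of the weight of all pairs. Evaluating (6) directly gives the bound $t^\omega\,\mathrm{poly}(n,1/\varepsilon)$, using the sampler described below.

**Each root is a downset problem.** For $j\le i<t$, use Boolean variables $b_{v,i}=[\xi_v>i]$ with implications $b_{v,i+1}\Rightarrow b_{v,i}$. Give $b_{v,i}$ weight $\mu_v(i+1)/\mu_v(i)$ when true and 1 when false.

For each child $A$ and each $i$ with $\theta=g_A(i+1)/g_A(i)<1$, add a variable implied by every $b_{v,i}$ with $v\in N(A)\cap U$. Give it weight $\theta$ when true and $1-\theta$ when false. Summing it out contributes $\theta$ if the maximum exceeds $i$, and 1 otherwise.

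The implications are acyclic, and the products telescope to (6) up to a known constant. This uses only that the $g_A$ are positive and non-increasing.

**Error control.** Take $\eta\le1/(3n)$ and process the blocks by size. Suppose each child $A$ has non-increasing estimates within a factor $e^{\pm|A|\eta}$. The children are disjoint and $U$ is nonempty, so substituting the estimates changes (6) by a factor within $e^{\pm(|B|-1)\eta}$.

Canonical pairs still carry at least $1/(2n)$ of the weight. Approximate counting for each $Q$, followed by sampling to estimate the canonical fraction, gives their weight within $e^{\pm\eta}$ in polynomial time. This estimates $g_B(j)$ within $e^{\pm|B|\eta}$. Taking running minima in $j$ restores monotonicity and keeps this bound. Repetition makes all estimates correct simultaneously with high probability, and polynomially many bits suffice to store them.

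**Sampling.** To sample a block, draw $(Q,\xi)$ according to the estimated weights until the pair is canonical. Then sample each child $A$ with lower bound $\max\xi(N(A)\cap U)$. Start from each undirected component with $j=1$.

Rejection occurs before recursion, and each call assigns at least one variable. So there are at most $n$ calls, each with total variation error $O(n\eta)$. Take $\eta$ to be a small multiple of $\varepsilon/n^2$. Testing $Z$ on $O(\varepsilon^{-2})$ samples estimates survival. ∎

### D.2 Theorem 4: from survival to #BIS

The hard-core model at fugacity $\lambda$ gives an independent set $I$ weight $\lambda^{|I|}$. On bipartite graphs of maximum degree $d\ge3$, an FPRAS for its total weight at a fixed $\lambda>(d-1)^{d-1}/(d-2)^d$ yields an FPRAS for #BIS (Cai et al., 2016). Taking $d$ large covers every fixed $\lambda>0$.

Let the bipartite graph have sides $V_1,V_2$. It suffices to estimate $\Pr(T\notin I)$ for any $T\in V_1$. This probability is at least $1/(1+\lambda)$, and it equals the ratio of the total weights after and before deleting $T$. Deleting the vertices of $V_1$ in turn recovers the total weight.

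**Two available tiers.** Form a chordal graph $J$ by making a clique of $V_1$, a new vertex $X$ and $M_1$ *anchors*, and keeping the edges to $V_2$. Use Lemma 1 with $\mathcal T=\{T\}$.

Suppose the vertices of $J$ take two values, low and high, and some anchor is low. Let $I$ consist of the high vertices of $V_1$ and the low vertices of $V_2$. An edge inside $I$ creates a v-structure with the low anchor. If $I$ is independent, any tier-respecting order of the clique, followed by $V_2$, is an AMO respecting the tiers.

So the draw is consistent exactly when $I$ is independent. Since every tier-respecting order of the clique is possible, $Z$ survives exactly when $T$ is low and $X$ is high.

A draw with all of $V_1$ low is consistent whatever the anchors do. A polynomial $M_1$ therefore makes the absence of a low anchor negligible, even after conditioning on consistency.

**The case $t=2$.** Start $V_1$ and the anchors in tier 1, and $V_2$ and $X$ in tier 2. These claims are consistent and include $T\to X$. Up to negligible error, $I$ is hard-core at fugacity $q$, and survival is $(1-p)\Pr(T\notin I)$.

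**The case $t\ge3$.** We confine $J$ to tiers $t-1$ and $t$. Start $X$ in tier $t$ and the rest of $J$ in tier 1. Add:

- a *hub* clique of $aM_2$ vertices, starting in tier 1;
- $bM_2$ pairwise non-adjacent *leaves*, starting in tier $t$;
- a clique of $M_3$ *outer anchors*, starting in tier 1.

Join the hub to $J$, to the leaves and to the outer anchors. The graph is chordal, and the initial claims are consistent and include $T\to X$.

Any draw with all vertices other than the outer anchors in tier $t$ is consistent. Choosing $M_3$ last, and polynomially large, we may therefore assume that some outer anchor lies in tier 1.

Let $j$ be the highest tier in the hub. The draw is then consistent exactly when it is consistent on $J$, and all of $J$ and all leaves lie at or above $j$. A lower vertex would create a v-structure at the hub with that outer anchor. For the converse, order the hub and outer anchors by tier and put them first.

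The total probability of such draws at level $j$ is at most $(E_j^aF_j^b)^{M_2}$. At $j=t-1$ it is at least $\frac12\gamma^{|J|}(E_{t-1}^aF_{t-1}^b)^{M_2}$ for large $M_2$. Both $\log E_j$ and $\log F_j$ are strictly concave, so there are positive integers $a,b$ with
$$\frac{\log(E_t/E_{t-1})}{\log(F_{t-1}/F_t)}<\frac ba<\frac{\log(E_{t-1}/E_{t-2})}{\log(F_{t-2}/F_{t-1})}.$$
Then $j=t-1$ uniquely maximises $E_j^aF_j^b$, and a polynomial $M_2$ makes all other levels negligible.

Given $j=t-1$, each vertex of $J-X$ has equal prior weight on the two available tiers. So $I$ is hard-core at fugacity 1, and survival is $\frac{1-p}{1-p+\rho}\Pr(T\notin I)$ up to negligible error. In both cases the error can be made exponentially small with a graph of polynomial size. ∎

### D.3 Theorem 5

Given $(\Gamma,k)$, add a vertex $z$ adjacent to all of $\Gamma$, and a vertex $u$ adjacent only to $z$. Set $L_v=4M$ on $\Gamma$, $L_z=(4k-1)M$ and $L_u=M$. The largest weight of an independent set is
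$$L^*=\max\{4k-1,\ 4\alpha(\Gamma)+1\}\,M.$$

**Construction.** For each edge $vv'$ of the enlarged graph, create an undirected clique of $M'$ vertices, its *bridge*. Join the bridge to two non-adjacent *terminals*, one belonging to $v$ and one to $v'$.

Give each $v$ one further terminal, and $L_v$ sinks whose parents are all terminals of $v$. Each sink has at least two parents, and they are pairwise non-adjacent, so its edges are compelled. The edges touching bridges are undirected in the CPDAG.

On the edge $zu$, let $X'$ be the terminal of $z$, let $X$ be the terminal of $u$, and let $T$ be a bridge vertex. Apply Lemma 1 with $\mathcal T=\{T\}$. Start $X'$ in tier 1 and everything else in tier $t$. This passes the full check, and the claim $X'\to T$ forces $T\to X$.

**Weights.** Call a draw *regular* if every bridge has a vertex in tier $t$. Let $j_v$ be the highest tier among the terminals of $v$, and put $I=\{v:j_v<t\}$.

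In a regular draw that passes the check, each bridge has a terminal in tier $t$, since otherwise there is a v-structure. So $I$ is independent. Given the terminals' tiers, the sinks pass with probability $\prod_vF_{j_v}^{L_v}$.

Put $\beta=F_t=1-p$ and $\Lambda=\beta^{\sum_vL_v-L^*}$. Place the terminals of a maximum-weight independent set in tier 1, and place the other terminals and $Y$ in tier $t$. Every assignment to a bridge is then consistent: order it by tier together with one terminal, and put a tier-$t$ terminal last.

With $h$ terminals, the check therefore passes with probability at least $\gamma^{h+1}\Lambda$. A given bridge has no vertex in tier $t$ with probability $p^{M'}$. A polynomial $M'$, chosen after $M$, makes irregular draws negligible.

**If $\alpha(\Gamma)<k$.** Regular passing draws with $z\notin I$ have total probability at most $\beta^{2M}\Lambda$. In the remaining ones $\ell(X')<t$, so $\ell(X)=t$. If $\ell(T)<t$, then $T\to X$ is claimed. If $\ell(T)=t$, then $X'\to T$ is claimed and forces $T\to X$. In both cases $Z$ survives.

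**If $\alpha(\Gamma)\ge k$.** Regular passing draws with $j_u>1$ have total probability at most $\max(\beta^{2M},F_2^M)\,\Lambda$. The two terms correspond to $z\in I$ and $z\notin I$. In the remaining draws $\ell(X)=1$ and $\ell(X')=t$. Putting $X$ first, the bridge in tier order and $X'$ last respects the claims and gives $X\to T$. So $Z$ fails.

Since $\beta<1$ and $F_2<1$, taking $M=O(h+\log(1/\varepsilon))$ makes the exceptional draws have conditional probability at most $\varepsilon$. Survival is thus at least $1-\varepsilon$ for negative instances and at most $\varepsilon$ for positive ones. ∎
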